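# A Lenstra-Type Theorem for Submodular Quadratic Optimisation with Domain Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lenstra showed that mixed-integer linear programs with few integer variables can be solved efficiently. This remains true for convex quadratic objectives, but not for non-convex ones. We prove that it holds for a large non-convex class. Suppose that the objective is a submodular quadratic function, and that the only constraints confine each variable to a bounded domain, given as an ordered list of intervals and arithmetic progressions. If $k$ of these lists contain a progression, then an exact optimum can be found in time $f(k)\,\mathrm{poly}(L)$, where $L$ is the input size. The number of binary, continuous and semi-continuous variables is unrestricted. As an application, we separate, to any prescribed accuracy, a family containing all valid inequalities with a balanced sign pattern. We also show that the problem becomes $\mathcal{NP}$-hard if $k$ is unrestricted, if a single product of two variables has a positive coefficient, or if progressions are replaced by the values of a non-linear polynomial.

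**Keywords:** mixed-integer nonlinear programming, submodularity, fixed-parameter tractability, cutting planes

## 1 Introduction

A *mixed-integer quadratic program* (MIQP) asks for the minimum of a quadratic function subject to linear constraints and integrality conditions. When the objective is linear or convex, the difficulty lies only in the integer variables. With $k$ of them, the problem can be solved in time $f(k)$ times a polynomial, however many continuous variables are present [8, 26]. Without convexity, the problem is $\mathcal{NP}$-hard already for $k=0$ [31], and the pure integer version is W[1]-hard in $k$ [19]. Del Pia [9] therefore asks what structure makes non-convex MIQPs tractable when there are few integer variables and arbitrarily many continuous ones.

We give an answer within the model of Buchheim and Wiegele [5], which Galli and Letchford [14] call *quadratic programming with domain constraints* (QPDC):

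$$\min\big\{q(x)=x^TQx+c^Tx:\ x_i\in D_i\ (i=1,\dots,n)\big\}. \tag{1}$$

Here $Q$ is symmetric and each $D_i\subseteq\mathbb R$ is closed. The function $q$ is *submodular* if $Q_{ij}\le 0$ for all $i\ne j$. The diagonal of $Q$ is arbitrary, so $q$ may be convex, concave or indefinite. Such objectives arise, for example, in the pricing of substitutable products [6].

Suppose that each $D_i$ is bounded and is given as an ordered list of intervals and arithmetic progressions. Let $k$ count the variables whose list contains a progression, such as $\{0,1,\dots,u\}$ with $u$ written in binary. Let $L$ be the input size. Our results are as follows.

- For submodular $q$, problem (1) reduces to $2^k\,\mathrm{poly}(L)$ *convex* MIQPs with at most $k$ integer variables. It can therefore be solved exactly in time $f(k)\,\mathrm{poly}(L)$ (Theorem 1).
- Within a time bound of the same form, one can separate to any prescribed accuracy a family that contains every valid inequality with a balanced sign pattern. This includes every valid inequality whose products form a forest (Theorem 2).
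- The problem becomes $\mathcal{NP}$-hard if we drop the bound on $k$, allow one positive off-diagonal coefficient, or replace progressions by the values of a polynomial of higher degree (Propositions 2–4).

To our knowledge, Theorem 1 is new even in the pure integer case $k=n$, where the known polynomial bounds for fixed $n$ have a degree that grows with $n$. For $k=0$, the theorem includes the continuous problem studied in [6]. Our subject is the case $k>0$, which does not follow from the continuous one, because each integer variable ranges over exponentially many values.

The proof has three steps. We first cut each domain into polynomially many blocks, so that the minimum of $q$ over a product of blocks is a submodular function of the block indices. We cannot evaluate this function exactly. We show, however, that it can be estimated with an error that is a small fraction of its distance from the optimum. This is the step that deals with integrality. Finally, we show that such estimates suffice for exact minimisation.

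Section 2 discusses earlier work. Section 3 constructs the blocks, and Section 4 gives the algorithm. Separation is treated in Section 5 and hardness in Section 6. Section 7 lists some open questions.

We write $N=\{1,\dots,n\}$ and $S_x=D_1\times\dots\times D_n$, and denote the optimal value of (1) by $q^*$. The symbols $\wedge$ and $\vee$ stand for componentwise minimum and maximum, and "psd" for positive semidefinite. The *interaction graph* has vertex set $N$ and an edge $\{i,j\}$ whenever $i\neq j$ and $Q_{ij}\ne0$. All running times refer to the Turing model.

## 2 Literature Review

### 2.1 Few integer variables

Convex quadratic programs are solvable exactly in polynomial time [24]. We will use the following common extension of that result and of Lenstra's theorem [26].

**Theorem A (Del Pia [8]).** *A rational convex MIQP with $k$ integer variables can be solved exactly in time $f(k)$ times a polynomial in its size, for some computable function $f$.*

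For non-convex objectives, Lokshtanov [27] showed that the pure integer problem is fixed-parameter tractable when the parameter includes the largest entry of $Q$ and of the constraint matrix. Ari and Hildebrand [2] removed the restriction on the entries for bounded problems of fixed dimension, with a polynomial whose degree depends on the dimension. See [9] for the mixed-integer case. The same paper [9] allows many continuous variables, provided that they split into blocks of fixed size once a fixed number of linking variables are removed.

The hardness results in [19, 31] already hold for separable objectives, which are submodular. Thus, general linear constraints cannot be added to Theorem 1.

### 2.2 Submodular quadratic functions

Submodular QPDC is a minimum cut problem when the variables are binary [32], and more generally when the domains are explicit finite lists [21]. For integer ranges, this gives only a pseudo-polynomial algorithm. Polynomial algorithms are known for integer ranges if $Q$ is also diagonally dominant [30], and for convex problems with indicator variables [18].

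For continuous variables, Kim and Kojima [23] treated the case $c\le0$ on the unit box, and pseudo-polynomial algorithms appear in [3, 4]. Burer, Natarajan and Willemsen [6] give a semidefinite relaxation that is exact for $n\le3$ but not for $n=4$, and they ask for the complexity of the general case. Sparse continuous problems are studied in [12].

Galli and Letchford [14] analyse the convex hull associated with (1). They solve the separation problem for one variable at a time, whenever the domain is *well-behaved*, meaning that the gap containing a given number can be found in polynomial time. They name further separation algorithms, exact algorithms and sparsity as topics for research.

### 2.3 Related techniques

Several ingredients of our proof have a history.

- Geometrically graded cells, combined with a reflection argument, go back at least to [7]. They are used for integer quadratic programming in [2], and negative curvature is exploited in a similar way in [27].
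- Adding a diagonal term to convexify a function on a box is the αBB method [1]. Flatness arguments are combined with approximations of indefinite objectives in [10].
- Subgradient methods for the Lovász extension [28] are known to tolerate small additive errors [13].
- Accumulating precedence relations is a standard device in submodular minimisation [22]. The description of sublattices by pairs of coordinates is due to Topkis [33].

The main new points are the error bound in Proposition 1, which is relative to the optimality gap of a mixed-integer cell, and its use to avoid enumerating the cells.

## 3 The Cells

### 3.1 Preliminaries

**Definition 1** *A "piece" is either an interval $[a,b]$ with $a\le b$, or a progression $\{a,a+g,\dots,b\}$, where $a$, $b$ and $g>0$ are rationals written in binary. A domain is "standard" if it is given as a non-empty list of pieces, each lying strictly to the left of the next. A variable is "general-integer" if its list contains a progression.*

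A finite set that is listed element by element consists of intervals of length zero. Hence binary variables, like continuous and semi-continuous ones, do not count as general-integer.

In Sections 3 and 4, the domains are standard, $k$ variables are general-integer, and $q$ is submodular. Submodularity means equivalently that

$$q(x\wedge x')+q(x\vee x')\le q(x)+q(x')\qquad(x,x'\in\mathbb R^n). \tag{2}$$

After scaling the variables and the objective, we may assume that $Q$, $c$ and all endpoints and steps are integral. Let $M=\max\{1,\max_{i,j}|Q_{ij}|\}$, and let $H$ be the least power of two with $H\ge(2M)^n$. Let $u\ge1$ be the least power of two that is at least $b-a$ for every piece.

The first lemma is a familiar bound on denominators [34].

**Lemma 1** *Let $\kappa$ be a positive integer, and let $X$ be a product of standard domains whose endpoints and steps are multiples of $1/\kappa$. For some integer $h$ with $1\le h\le H$, there is a minimiser of $q$ over $X$ whose coordinates are multiples of $1/(\kappa h)$.*

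**Proof.** For a minimiser $x$, let $J$ index the coordinates that lie in the interior of an interval piece. Choose $x$ with $|J|$ as small as possible. The partial derivatives indexed by $J$ vanish at $x$, and $Q_{JJ}$ is psd. If $Q_{JJ}$ were singular, we could move along a null vector, keeping $q$ constant, until a coordinate reached an endpoint. So $Q_{JJ}$ is positive definite.

Now $2Q_{JJ}x_J=-c_J-2Q_{J,N\setminus J}\,x_{N\setminus J}$, and the right-hand side consists of multiples of $1/\kappa$. Take $h=\det(2Q_{JJ})$, which is at most $(2M)^n$ by Hadamard's inequality. □

### 3.2 Blocks and cells

Let $\Lambda$ be the total number of pieces multiplied by $2+2\log_2(Hu)$. Let $K$ be the least power of two with

$$K\ge32n^3\Lambda, \tag{3}$$

and put $m=K\Lambda$. All three numbers are polynomial in $L$. The intervals

$$\big[\,2^e(1+j/K),\ 2^e(1+(j+1)/K)\,\big]\qquad(-\log_2H\le e<\log_2u,\ \ 0\le j<K), \tag{4}$$

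with $e$ and $j$ integral, have disjoint interiors and cover $[1/H,u]$.

Consider a piece $P$ with endpoints $a$ and $b$. Its *blocks* are $\{a\}$, $\{b\}$, and the non-empty sets of the form

$$\{t\in P:\ t\le\tfrac{a+b}2,\ t-a\in A\}\quad\text{or}\quad\{t\in P:\ t\ge\tfrac{a+b}2,\ b-t\in A\},$$

where $A$ is one of the intervals (4). Each block is an interval or a progression, and its *length* is the difference between its largest and smallest elements. By construction:

(P1) A block of length $\ell$ is at distance at least $K\ell$ from both endpoints of its piece.

(P2) The blocks cover $P$, except possibly for points at a positive distance less than $1/H$ from an endpoint.

(P3) The blocks of $D_i$ can be listed as $B_{i,0},\dots,B_{i,m_i}$, with $\max B_{i,s}\le\min B_{i,s+1}$. Moreover, $\sum_i(m_i+1)\le m$.

Let $\mathcal L=\prod_i\{0,\dots,m_i\}$. For $\lambda\in\mathcal L$, define the *cell* $B(\lambda)=\prod_iB_{i,\lambda_i}$, together with

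$$F(\lambda)=\min\{q(x):x\in B(\lambda)\},\qquad\Gamma(\lambda)=F(\lambda)-q^*\ \ge0.$$

### 3.3 Submodularity and curvature

**Lemma 2** *The function $F$ is submodular on $\mathcal L$, and its minimum is $q^*$. If $\Gamma(\lambda)>0$, then $\Gamma(\lambda)\ge H^{-6}K^{-2}$.*

**Proof.** Let $x\in B(\lambda)$ and $x'\in B(\lambda')$. By (P3), $x\wedge x'\in B(\lambda\wedge\lambda')$ and $x\vee x'\in B(\lambda\vee\lambda')$. So submodularity follows from (2).

Lemma 1 with $\kappa=1$ gives an optimal solution of (1) that, by (P2), lies in a cell. It also shows that $q^*$ has denominator at most $H^2$. Lemma 1 with $\kappa=HK$ shows that $F(\lambda)$ has denominator at most $H^4K^2$. The last claim follows. □

Fix a cell, and let $\ell_1,\dots,\ell_n$ be the lengths of its blocks. Let $G$ be the set of vectors $d\in\mathbb R^n$ such that $d_i=0$ whenever $\ell_i=0$, and $d_i$ is a multiple of the step whenever the $i$th block comes from a progression. On the span of $G$, we use the Euclidean norm given by

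$$\|d\|^2=\sum_{i:\,\ell_i>0}(d_i/\ell_i)^2.$$

**Lemma 3** *If $d\in G$ and $\|d\|\le K$, then $d^TQd\ge-\Gamma(\lambda)$.*

**Proof.** Let $x$ minimise $q$ over the cell. Since $|d_i|\le K\ell_i$, property (P1) shows that $x\pm d\in S_x$. Hence

$$2q^*\le q(x+d)+q(x-d)=2F(\lambda)+2d^TQd. \qquad\square$$

Without integer variables, Lemma 3 says that $q$ is almost convex on any cell that is almost optimal. With them, this conclusion is false.

**Example 1:** Let $D_1=D_2=\{-t,\dots,t\}$ for a large integer $t$, and let $q(x)=(3tx_2-x_1)^2-x_1^2/2$. The origin is the unique optimal solution, so $\Gamma=0$ for any cell containing it. Yet $q(t,1/3)=-t^2/2$. The form has strong negative curvature, but only in directions that the feasible integer points cannot follow. □

## 4 The Algorithm

By the *oracle*, we mean a routine that solves convex MIQPs with at most $k$ integer variables. Our instances will be bounded. We may assume that the returned solutions have polynomial size, since the continuous part can be recomputed by [24] once the integer part is known.

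### 4.1 Estimating the value of a cell

The following result does not use the signs of $Q$. The idea is to convexify $q$ and then ask whether the short integer directions span the current subspace. If they do, the convexification error is small compared with $\Gamma$. If they do not, we can pass to a smaller subspace without branching.

**Proposition 1** *Given $\lambda\in\mathcal L$, one can find a point $x\in B(\lambda)$ with*

$$q(x)\le F(\lambda)+\frac{4n}{K^2}\,\Gamma(\lambda),$$

*using $2^k\,\mathrm{poly}(L)$ time and $2^k\,\mathrm{poly}(L)$ oracle calls of size $\mathrm{poly}(L)$.*

**Proof.** Write $F$ and $\Gamma$ for $F(\lambda)$ and $\Gamma(\lambda)$. Substitute out the variables with $\ell_i=0$, translate the others, and rescale each progression to have step one. These operations preserve the conclusion of Lemma 3. Keeping the old names for the new data, we may suppose that the cell is

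$$B=\{x:\ 0\le x_i\le\ell_i\ \text{for all } i,\ \ x_I\in\mathbb Z^I\},$$

where $|I|\le k$, and that $G=\{d:d_I\in\mathbb Z^I\}$. Let $z$ be the centre of the box.

For each $r\in\{0,1\}^I$, let $B_r=\{x\in B:x_I\equiv r \pmod 2\}$. This set is non-empty. We run the following procedure for each $r$, and return the best of the outputs. It maintains a point $x^0\in B_r$ and a subspace $V\subseteq\mathbb R^I$, and we write $W=\{d:d_I\in V\}$. Initially, $x^0$ is arbitrary and $V=\mathbb R^I$.

1. If $Q$ is psd on $W$, set $\theta=0$. Otherwise, let
$$\theta_0=-\min\{d^TQd:\ d\in W,\ \|d\|=1\}>0,$$
and let $\theta$ be the least integral power of two (possibly below one) with $\theta\ge\theta_0$.
2. Find a minimiser $x^1$ of $\hat q(x)=q(x)+\theta\|x-z\|^2$ over $B_r\cap(x^0+W)$. If $\theta=0$, output $x^1$ and stop.
3. For $d\in W$, define $|d|_\theta^2=d^TQd/\theta+2\|d\|^2$. Call $d$ *short* if $d\in W\cap G$ and $|d|_\theta^2\le2n$. Let $V'$ be the span of the vectors $d_I$ with $d$ short.
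4. If $V'=V$, output $x^1$ and stop. Otherwise, replace $V$ by $V'$ and $x^0$ by $x^1$, and go to Step 1.

Note that $\hat q$ is convex on $x^0+W$, and that $|\cdot|_\theta$ is a norm on $W$ with $|d|_\theta\ge\|d\|$. The dimension of $V$ falls in every repetition, so there are at most $k+1$ rounds.

*The minimiser is never lost.* Let $x^*$ minimise $q$ over $B$, and consider the run with $x^*\in B_r$. We claim that $x^*\in x^0+W$ in every round. This is true initially. Suppose that it is true in the current round. Since $0\le\hat q-q\le\theta n/4$ on $B$, we have

$$q(x^1)\le\hat q(x^1)\le\hat q(x^*)\le F+\theta n/4. \tag{5}$$

If $\theta=0$, then $x^1$ is optimal for the cell and we are done. Otherwise, let $d=x^*-x^1\in W\cap G$. The two points have the same parities, so their midpoint $\bar x$ lies in $B$, and $\hat q(\bar x)\ge F$. By (5),

$$\tfrac12\big(d^TQd+\theta\|d\|^2\big)=\hat q(x^1)+\hat q(x^*)-2\hat q(\bar x)\le\theta n/2.$$

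Also $\|d\|^2\le n$, so $|d|_\theta^2\le2n$. Thus $d$ is short and $d_I\in V'$, which proves the claim for the next round.

*The error on stopping is small.* Suppose that this run stops in Step 4. Choose short vectors $d^1,\dots,d^s$, with $s\le n$, whose $I$-parts form a basis of $V$. Any $w\in W$ is a real combination of them plus a vector with zero $I$-part, and the latter belongs to $W\cap G$. Rounding the coefficients gives a vector of $W\cap G$ whose $|\cdot|_\theta$-distance from $w$ is at most $s\sqrt{2n}/2\le n^2$.

Let $v\in W$ attain the minimum in Step 1. Then $v^TQe=-\theta_0\langle v,e\rangle$ for all $e\in W$, where the inner product is that of $\|\cdot\|$. Put $\tau=K/2$ and round $w=\tau v$ as above. We obtain $d=\tau v+e\in W\cap G$ with $|e|_\theta\le n^2\le\tau/8$, using (3). Hence $\|d\|\le K$. Since $\theta\le2\theta_0$, we have $e^TQe\le\theta|e|_\theta^2\le\theta_0\tau^2/32$. Therefore

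$$d^TQd\le-\theta_0\tau^2\Big(1-\frac14-\frac1{32}\Big)\le-\frac{\theta_0\tau^2}2\le-\frac{\theta K^2}{16}.$$

Lemma 3 now gives $\theta\le16\Gamma/K^2$, and (5) yields the required bound.

*Implementation.* A short vector satisfies $|d_i|\le2n\ell_i$. So $V$ is always spanned by integer vectors of polynomial size. The number $\theta_0$ is a positive root of a non-zero rational polynomial of polynomial size, so $|\log\theta_0|$ is polynomial. We can thus find $\theta$ by polynomially many psd tests.

Step 2 is one oracle call, after substituting $x_I=r+2w$ with $w$ integral. An objective that is convex only on $x^0+W$ can be made convex everywhere by composing it with a rational projection onto that affine space.

To compute $V'$, start with $V''=\{0\}$. Take integer vectors spanning the orthogonal complement of $V''$ in $\mathbb R^I$. For each such vector $a$, use the oracle to minimise $|d|_\theta^2$ subject to

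$$d\in W\cap G,\qquad a^Td_I\ge1,\qquad|d_i|\le2n\ell_i\ \text{ for all } i.$$

If this produces a short vector $d$, add $d_I$ to $V''$ and repeat. If it does not, then $V''=V'$, because the set of short vectors is symmetric and $a^Td_I$ is integral. This takes $O((k+1)^2)$ calls. □

Let $\tilde F(\lambda)$ be the value of $q$ at the point found in Proposition 1. By (3),

$$0\le\tilde F(\lambda)-F(\lambda)\le\delta\,\Gamma(\lambda),\qquad\text{where}\quad\delta=\frac{4n}{K^2}\le\frac1{8n^2m}. \tag{6}$$

It matters here that $\delta$ decreases quadratically in $K$, whereas $m$ grows only linearly.

### 4.2 Approximate minimisation over a sublattice

A *quadrant* is a set of the form

$$\{\lambda\in\mathcal L:\ \lambda_i\ge s,\ \lambda_j\le t\},$$

where $i,j\in N$ (possibly equal), $0\le s\le m_i$ and $0\le t\le m_j$. There are at most $m^2$ quadrants, and $\mathcal L$ is one of them. A *reduced set* is obtained from $\mathcal L$ by deleting some quadrants. It is closed under $\wedge$ and $\vee$. Its intersection with a quadrant is again a reduced set.

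**Lemma 4** *Let $R$ be a non-empty reduced set, and let $\Delta>0$ be a given rational with $\Gamma\le\Delta$ on $R$. With polynomially many evaluations of $\tilde F$ and polynomial further time, one can compute a number $v$ with*

$$\min_RF\le v\le\min_RF+\frac{\Delta}{4n^2}.$$

**Proof.** Encode $\lambda$ by the 0-1 vector $\chi(\lambda)$ whose entry $(i,s)$, for $1\le s\le m_i$, is 1 if and only if $\lambda_i\ge s$. With the conventions $z_{i,0}=1$ and $z_{i,m_i+1}=0$, let $Z$ be the polytope defined by

- $z_{i,s}\ge z_{i,s+1}$ for $i\in N$ and $0\le s\le m_i$;
- $z_{i,s}\le z_{j,t+1}$ for each deleted quadrant.

Its integer points are the vectors $\chi(\lambda)$ with $\lambda\in R$. Rounding $z\in Z$ at any threshold in $(0,1]$ gives such a point. These points form a chain, and $z$ is a convex combination of them.

Given $z\in Z$, extend this chain to a maximal chain $\lambda^0<\dots<\lambda^p$ of $R$, where $p<m$. This is a reachability computation on the inequalities defining $Z$. For $a=1,\dots,p$, let $e_a$ be an entry in which $\chi(\lambda^a)$ and $\chi(\lambda^{a-1})$ differ. Define the affine function

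$$\phi(z')=F(\lambda^0)+\sum_{a=1}^p\big(F(\lambda^a)-F(\lambda^{a-1})\big)\,z'_{e_a}.$$

We have $\phi(\chi(\mu))\le F(\mu)$ for all $\mu\in R$. To see this, write

$$F(\mu)=F(\lambda^0)+\sum_{a=1}^p\big(F(\mu\wedge\lambda^a)-F(\mu\wedge\lambda^{a-1})\big).$$

By maximality, $(\mu\wedge\lambda^a)\vee\lambda^{a-1}$ equals $\lambda^{a-1}$ or $\lambda^a$, according to whether $\chi(\mu)_{e_a}$ is 0 or 1. In the first case, the $a$th term is zero. In the second, it is at least $F(\lambda^a)-F(\lambda^{a-1})$ by submodularity.

Define $\tilde\phi$ in the same way, with $\tilde F$ in place of $F$, and let $\zeta$ be its gradient. On $R$, the error in (6) lies in $[0,\delta\Delta]$. Hence

$$\tilde\phi(\chi(\mu))\le F(\mu)+m\delta\Delta\quad(\mu\in R),\qquad\tilde\phi(z)\ge\min_a\tilde F(\lambda^a),\qquad\|\zeta\|_2^2\le4m\Delta^2. \tag{7}$$

The middle inequality holds because $\tilde\phi(\chi(\lambda^a))=\tilde F(\lambda^a)$ for all $a$.

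Put $\eta=1/(32n^2m\Delta)$ and $T=256n^4m^2$. Starting from an integer point $z^1\in Z$, let $z^{t+1}$ be the Euclidean projection of $z^t-\eta\zeta^t$ onto $Z$, where $\zeta^t$ is the gradient constructed at $z^t$. Let $v$ be the least value of $\tilde F$ met in $T$ steps. Clearly $v\ge\min_RF$.

Let $\mu$ minimise $F$ over $R$, and put $z^*=\chi(\mu)$. Projection does not increase distances, so

$$2\eta\,(\zeta^t)^T(z^t-z^*)\le\|z^t-z^*\|_2^2-\|z^{t+1}-z^*\|_2^2+\eta^2\|\zeta^t\|_2^2.$$

By (7), $(\zeta^t)^T(z^t-z^*)\ge v-F(\mu)-m\delta\Delta$. Summing over $t$ and using $\|z^1-z^*\|_2^2\le m$, we obtain

$$v-F(\mu)\le m\delta\Delta+\frac m{2\eta T}+2\eta m\Delta^2\le\frac\Delta{8n^2}+\frac\Delta{16n^2}+\frac\Delta{16n^2}.$$

Each projection is a convex quadratic program. Every coordinate of its solution is 0, 1, or an average of at most $m$ coordinates of the projected point. So each step adds only polynomially many bits to a common denominator. □

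### 4.3 Exact minimisation

**Theorem 1** *Consider an instance of QPDC of size $L$, with a rational submodular objective, standard domains, and $k$ general-integer variables. An optimal solution can be found deterministically with $2^k\,\mathrm{poly}(L)$ time and $2^k\,\mathrm{poly}(L)$ calls to a convex MIQP oracle. Each call has size $\mathrm{poly}(L)$ and at most $k$ integer variables. In particular, the instance can be solved in time $f(k)\,\mathrm{poly}(L)$ for a computable function $f$.*

**Proof.** We maintain a reduced set $R$ and a number $\Delta$, such that $R$ contains every minimiser of $F$, and $\Gamma\le\Delta$ on $R$. Initially, $R=\mathcal L$, and $\Delta$ is a positive upper bound, of polynomial size, on the range of $q$ over $S_x$. We show how to halve $\Delta$.

Put $\epsilon=\Delta/(4n^2)$. For each quadrant $A$ that meets $R$, apply Lemma 4 to $R\cap A$, and call the result $v_A$. Let $v$ be the least of these numbers, so that $q^*\le v\le q^*+\epsilon$. Let $R'$ be obtained from $R$ by deleting every quadrant $A$ with $v_A>v+\epsilon$.

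If $A$ contains a minimiser of $F$, then $v_A\le q^*+\epsilon\le v+\epsilon$. So $R'$ still contains every minimiser.

Now let $\lambda\in R'$. For $i,j\in N$, the quadrant $\{\mu:\mu_i\ge\lambda_i,\ \mu_j\le\lambda_j\}$ contains $\lambda$, so it was not deleted. It therefore contains a point $\mu^{ij}$ with $\Gamma(\mu^{ij})\le2\epsilon$. The point $\bigwedge_j\mu^{ij}$ is at most $\lambda$, and its $i$th coordinate equals $\lambda_i$. Thus

$$\lambda=\bigvee_{i\in N}\ \bigwedge_{j\in N}\mu^{ij}.$$

Since $\Gamma$ is submodular and non-negative, both $\Gamma(\mu\wedge\mu')$ and $\Gamma(\mu\vee\mu')$ are at most $\Gamma(\mu)+\Gamma(\mu')$. It follows that $\Gamma(\lambda)\le2n^2\epsilon=\Delta/2$. We may therefore replace $(R,\Delta)$ by $(R',\Delta/2)$.

After polynomially many halvings, $\Delta<H^{-6}K^{-2}$. By Lemma 2, every $\lambda\in R$ then has $\Gamma(\lambda)=0$. For any such $\lambda$, Proposition 1 returns an optimal solution of (1). We have made $\mathrm{poly}(L)$ evaluations of $\tilde F$, and the final statement follows from Theorem A. □

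Three extensions follow with little effort. Call $Q$ *balanced* if there is a vector $s\in\{\pm1\}^n$ with $s_is_jQ_{ij}\le0$ for all $i\ne j$. This can be tested by graph search, and it always holds when the interaction graph is a forest.

**Corollary 1**

*(a) Theorem 1 holds for every balanced $Q$.*

*(b) Delete from the interaction graph the variables whose domains are explicit lists of points. In Theorem 1, $k$ may be taken to be the largest number of general-integer variables in one of the remaining components.*

*(c) If unbounded intervals and progressions are also allowed as pieces, then, for balanced $Q$ and a rational $t$, one can decide whether $q(x)\le t$ for some $x\in S_x$ in time $f(k)$ times a polynomial in the input size.*

**Proof.** For (a), replace $x_i$ by $s_ix_i$.

For (b), the deleted variables are fixed in every cell, so the problem on a cell splits over the components. Run the procedure of Proposition 1 on each component, with $n$ replaced by its number $n'$ of variables. Lemma 3 applies with the same $\Gamma$, and the errors $4n'\Gamma/K^2$ add up to at most $4n\Gamma/K^2$.

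For (c), we use the theorem of Del Pia, Dey and Molinaro [11]: a solvable rational system of linear inequalities, integrality conditions and one quadratic inequality has a solution of polynomial size. Applied to each choice of pieces, it lets us truncate the domains at $\pm2^{\mathrm{poly}}$. □

## 5 Valid Inequalities

Following [14], let $C$ be the closed convex hull of the points $(x,y)$ with $x\in S_x$ and $y_{ij}=x_ix_j$ for $1\le i\le j\le n$. Consider an inequality

$$\sum_{i\in N}\alpha_ix_i+\sum_{1\le i\le j\le n}\beta_{ij}y_{ij}\ge\gamma. \tag{8}$$

We call it *balanced* if some $s\in\{\pm1\}^n$ satisfies $s_is_j\beta_{ij}\le0$ for all $i<j$. We call it *normalised* if all $\alpha_i$ and $\beta_{ij}$ lie in $[-1,1]$. Its *violation* at a point is $\gamma$ minus the left-hand side.

Every inequality whose off-diagonal terms form a forest is balanced. This covers the McCormick, simple gap, two-index split and lifted internal inequalities in the experiments of [14], though not the triangle inequalities. There are exponentially many sign vectors $s$, but they can be treated together by the doubling construction of roof duality [17].

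**Theorem 2** *Suppose that the domains are standard, with $k$ general-integer variables. Given a rational point $(x^*,y^*)$ and a rational $\epsilon>0$, one can find a normalised valid inequality for $C$ whose violation at $(x^*,y^*)$ is at least that of every normalised balanced valid inequality, minus $\epsilon$. The running time is a computable function of $k$ times a polynomial in the size of the input, including $\log(1/\epsilon)$.*

**Proof.** Let $\pi$ collect numbers $\alpha_i,\beta_{ii}\in[-1,1]$ for $i\in N$, and $\beta^+_{ij},\beta^-_{ij}\in[0,1]$ for $i<j$. Define

$$\Phi_\pi(x,x')=\tfrac12\sum_i\big(\alpha_i(x_i+x_i')+\beta_{ii}(x_i^2+x_i'^2)\big)+\tfrac12\sum_{i<j}\big(\beta^+_{ij}(x_ix_j'+x_i'x_j)-\beta^-_{ij}(x_ix_j+x_i'x_j')\big),$$

and let $\gamma(\pi)$ be its minimum over $S_x\times S_x$. Taking $x'=x$ shows that (8) is valid with $\beta_{ij}=\beta^+_{ij}-\beta^-_{ij}$ and $\gamma=\gamma(\pi)$. It is also normalised.

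Conversely, let (8) be valid, normalised and balanced, with sign vector $s$. Let $\beta^+_{ij}$ and $\beta^-_{ij}$ be the positive and negative parts of $\beta_{ij}$. Given $(x,x')$, exchange $x_i$ and $x_i'$ whenever $s_i=-1$. This yields two points of $S_x$, and $\Phi_\pi(x,x')$ is the average of the left-hand side of (8) at these points. Hence $\gamma(\pi)\ge\gamma$.

It therefore suffices to maximise the violation over $\pi$, to within $\epsilon$. The violation is a minimum of linear functions of $\pi$, so it is concave, and its Lipschitz constant has polynomial size. Replacing $x'$ by $-x'$ makes $\Phi_\pi$ submodular. So Theorem 1, with $2k$ general-integer variables, gives the exact value and a supergradient. The ellipsoid method [16] now applies. □

The returned inequality need not be balanced. If $\beta^\pm_{ij}$ is fixed at zero outside a given forest, the same proof gives an approximate separation algorithm for the whole projection of $C$ onto $x$, the variables $y_{ii}$, and the edges of that forest.

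## 6 Limits of the Approach

We now show that none of the three hypotheses of Theorem 1 can be dropped. Constant terms in the objective are ignored.

### 6.1 Many integer variables

The first reduction is in the spirit of Lagarias' result on simultaneous Diophantine approximation [25].

**Proposition 2** *Submodular QPDC with integer ranges as domains is $\mathcal{NP}$-hard, even if $q$ is convex and the interaction graph is a star. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(n)}\,\mathrm{poly}(L)$.*

**Proof.** Take a max-cut instance $(V,E)$ with $E\neq\emptyset$. Assign distinct odd primes $p_v$ of polynomial magnitude to the vertices, and let $P$ be their product. We use a variable $t\in\{0,\dots,P-1\}$, and variables $w_v,w_e\in\{-1,\dots,P\}$ for $v\in V$ and $e\in E$.

For a vertex $v$, the minimum over $w_v$ of $(t-p_vw_v-1/2)^2$ is $1/4$ if $t\bmod p_v\in\{0,1\}$, and at least $9/4$ otherwise. Call $t$ *proper* if the first case holds for all $v$. By the Chinese remainder theorem, the proper values correspond to the 0-1 labellings of $V$.

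For an edge $e=\{v,v'\}$, let $p_e=p_vp_{v'}$, and let $\psi_e(t)$ be the minimum over $w_e$ of $(t-p_ew_e-(p_e+1)/2)^2$. As a function of $t$ modulo $p_e$, this is invariant under $t\mapsto1-t$. It attains its maximum $A_e=(p_e-1)^2/4$ exactly at the residues 0 and 1. So, for proper $t$, it equals $A_e$ if $v$ and $v'$ have equal labels. Otherwise it equals $A_e-\sigma_e$, for an easily computed integer $\sigma_e\ge1$.

Give each vertex term the weight $\sum_eA_e$, give the term of edge $e$ the weight $1/\sigma_e$, and add them up. Every optimal $t$ is proper, and the optimal value is a known constant minus the size of a maximum cut. The objective is convex and submodular, and $n=1+|V|+|E|$. Under ETH, max-cut has no $2^{o(|V|+|E|)}$ algorithm, by sparsification [20] and the standard linear-size reductions. □

### 6.2 One positive coefficient

One might hope that the few integer variables could be exempted from the sign condition. They cannot.

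**Proposition 3** *QPDC is $\mathcal{NP}$-hard even if two variables have integer ranges, all others are binary, and the only positive off-diagonal coefficient is the one that joins the two integer variables.*

**Proof.** Take a max-cut instance with vertices $1,\dots,r$ and edge set $E\neq\emptyset$. Let $a_j=4^j$ and $A=\sum_ja_j$. We use variables $z,w\in\{0,1\}^r$ and $t_1,t_2\in\{0,\dots,A\}$. Put

$$X=t_1+a^Tw-A,\qquad Y=t_2+a^Tz-A,\qquad e_j=z_j+w_j-1,$$

and minimise

$$-2XY+\sum_ja_j^2e_j^2+(2A^2+2)(t_1+t_2-A)^2-\frac1{2|E|}\sum_{\{j,l\}\in E}(z_jw_l+z_lw_j).$$

The products $z_jw_j$ cancel, and $t_1t_2$ is the only product of distinct variables with a positive coefficient. The last term lies in $[-1,0]$. Let $\Sigma$ be the sum of the first three terms.

If $t_1+t_2\ne A$, then $\Sigma\ge2$, because $|X|,|Y|\le A$. So suppose that $t_1+t_2=A$. Then $X+Y=a^Te$, and hence $-2XY\ge-(a^Te)^2/2$.

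If $e\ne0$, let $j$ be its last non-zero position. Then $|a^Te|\le\frac43a_j$, and so $\Sigma\ge a_j^2/9>1$. If $e=0$, then $\Sigma=2X^2$, which vanishes for $t_1=a^Tz$, and the last sum counts the edges cut by $z$.

The optimal value is therefore the size of a maximum cut multiplied by $-1/(2|E|)$. □

### 6.3 Other well-behaved domains

A progression is the set of values of a linear polynomial on a range of integers. No polynomial of higher degree can take its place.

**Proposition 4** *Fix a rational polynomial $p$ of degree at least two. QPDC is $\mathcal{NP}$-hard for $n=2$ and a convex submodular objective, when each domain is the set of values of $p$ on a range of integers with endpoints given in binary.*

**Proof.** By negating both variables if necessary, assume that the leading coefficient of $p$ is positive. Manders and Adleman [29] proved that the following problem is $\mathcal{NP}$-complete: given integers $0\le a<b$ and $c\ge2$, decide whether $s^2\equiv a\pmod b$ for some integer $s$ with $1\le s<c$.

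For a large integer $T$, put $\eta=p''(T)/2$, $g=\lfloor p'(T)/(b\eta)\rfloor$ and $\mu=p'(T)/g$. Since $p'(T)/\eta=\Theta(T)$, we have $\mu=b\eta(1+O(b/T))$. Here the implied constants depend only on $p$. For $x_1=p(T+s)$ with $1\le s<c$, Taylor expansion gives

$$X:=\frac{x_1-p(T)}\mu=gs+\frac{s^2}b\Big(1+O\Big(\frac{b+c}T\Big)\Big).$$

Choose $T$ of polynomial size so that $X$ is within $1/(8b)$ of $gs+s^2/b$.

Similarly, for $x_2=p(T'+w)$ with $w$ an integer in $[0,gc+c^2]$,

$$Y:=\frac{x_2-p(T')}{p'(T')}=w+O(w^2/T').$$

Choose $T'$ of polynomial size so that $Y$ is within $1/(8b)$ of $w$.

Now minimise $(X-Y-a/b)^2$ over these two domains. This objective is convex and submodular. The quantity being squared is within $1/(4b)$ of $gs-w+(s^2-a)/b$. The latter is a multiple of $1/b$, and it can be made zero exactly when the congruence has a solution. So the minimum is at most $1/(16b^2)$ in that case, and at least $9/(16b^2)$ otherwise. □

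The domains in this proof are well-behaved, by binary search. Thus that condition, which suffices for one variable in [14], does not give tractability for two.

## 7 Conclusion

For submodular objectives and standard domains, non-convex quadratic optimisation reduces to convex quadratic optimisation with the same number of integer variables, at the cost of a factor $2^k\,\mathrm{poly}(L)$. This gives a Lenstra-type theorem with no restriction on the size of the coefficients, the number of negative eigenvalues or the density of $Q$. The polynomial has high degree, and we have not implemented the algorithm.

Three questions seem natural. The first is whether polynomially many oracle calls suffice, which would require a substitute for the enumeration of parities in Proposition 1. The second is whether the pure integer problem remains fixed-parameter tractable under monotone constraints $ax_i-bx_j\le\gamma$ with $a,b>0$, which preserve the lattice structure. The third is whether the inequalities of Theorem 2 can be separated quickly enough to be useful in branch-and-cut.
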